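# Worst-Case Channel Geometry for Joint Downlink-Uplink Beamforming in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog federated learning (FL) with a multi-antenna base station leads to a per-round beamforming objective that adds a weighted sum of inverse downlink signal-to-noise ratios to an uplink noise term. We ask how large its minimum can be when the channel strengths are given and the channel directions are arbitrary. We determine this worst case up to absolute constants for every number of antennas $N\ge2$, number of devices $K$, set of path losses, and prescribed aggregation weights. The main step is a dimension-dependent polarization inequality: for any $K$ unit channels, some unit beamformer has mean inverse gain at most $(N-1)\ln(1+K/N)+O(N)$. Earlier methods give $\min\{K,O(N\ln K)\}$. The leading term is exact as $K/N\to\infty$, uniformly in $N$, and isotropic fading attains it. For unequal weights, an entropy replaces the logarithm. A polynomial-time local search achieves the equal-weight bound on every channel, whereas max-min fair beamforming can lose a factor of order $K/\ln K$. For equal path losses, we also determine the worst case when the weights are optimized.

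## I. Introduction

In wireless federated learning (FL), a base station (BS) repeatedly broadcasts a model and collects local updates from the devices. Analog transmission allows the updates to be summed over the air, but noise from both links then enters the model. Uplink beamforming for this setting is studied in [2], and the noisy downlink in [3].

Zhang, Dong, Liang, Afana, and Ahmed [1] treat the two links together for a BS with $N$ antennas and $K$ devices. Their convergence analysis yields a per-round objective, which they minimize by block coordinate descent and evaluate under Rayleigh fading. It does not show how small the objective can be made. All devices share one beamformer on each link, so the answer depends on the directions of their channels. This paper asks: *what value can be guaranteed for every arrangement of the directions, and how does it depend on $N$?*

The downlink part is the difficult one. It is a sum of inverse gains $1/|\mathbf h_k^{\mathsf H}\mathbf w|^2$, and each term has infinite mean under a uniformly random beamformer. A union bound that excludes the deepest fades, as in the analysis of randomized multicast beamforming [4], [5], gives a mean inverse gain of $O(N\ln K)$ for unit channels. Ball's complex plank theorem [6] gives $K$, which is exact for $K\le N$. That theorem is reproved and extended in [7], [8]. The analogous bound for real vectors is the strong polarization inequality, recently proved in [9] and extended to unequal weights in [10]. The bounds in [6]–[10] do not depend on the dimension. For $N=2$ and equal weights, our question is the critical Riesz polarization problem on the sphere, whose leading term $\ln K$ was found by Erdélyi and Saff [11]. We know of no earlier result with the correct joint dependence on $N$ and $K$.

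On the algorithmic side, proportional fairness is used as a surrogate for max-min multicast beamforming in [12]. Maximizing it globally is NP-hard, even approximately [13]. We show that a suitable local maximum suffices for our purpose.

### A. Contributions

- We determine the worst-case value of the objective of [1] up to absolute constants, for all $N\ge2$, $K$, path losses, and prescribed weights. For equal path losses, we do the same with optimized weights.

- We find the exact leading term of the downlink part. For equal weights it is $(N-1)\ln(K/N)$, and isotropic directions are asymptotically the worst. In a large array with $K=RN$, the guarantee thus improves from $RN$ to about $N\ln R$.

- We construct a random beamformer that bounds the expected inverse gain of each device separately. It moves a Gaussian vector away from all $K$ nulls without raising the maximum density of any device's received coefficient.

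- We give a polynomial-time algorithm that attains the equal-weight leading term on every channel. We also show that the max-min fair beamformer, the baseline in [1], does not attain it.

### B. Organization and Notation

Section II formulates the problem, Section III gives the worst-case analysis, and Section IV presents the algorithm. Section V concludes. Proofs are in the appendices.

*Notation:* Throughout, $N\ge2$ and $n\triangleq N-1$. We write $\ln^+a=\max\{\ln a,0\}$, and $A\asymp B$ if $A/B$ lies between two positive absolute constants. An *isotropic* vector is uniform on the unit sphere of $\mathbb C^N$, as is the direction of an i.i.d. Rayleigh channel.

## II. System Model

### A. Round-Trip Objective

We consider one round of the joint transmit-receive scheme of [1]. Device $k$ has downlink channel $\sqrt{G_k^{\rm dl}}\,\mathbf h_k$ and uplink channel $\sqrt{G_k^{\rm ul}}\,\mathbf g_k$, where $\mathbf h_k,\mathbf g_k\in\mathbb C^N$ are unit vectors. The BS broadcasts with $\sqrt{p^{\rm dl}}\,\mathbf w$ and receives with $\mathbf u$, where $\|\mathbf w\|=\|\mathbf u\|=1$ and $p^{\rm dl}$ is its largest admissible power scaling. Define the gains

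$$x_k\triangleq|\mathbf h_k^{\mathsf H}\mathbf w|^2,\qquad y_k\triangleq|\mathbf g_k^{\mathsf H}\mathbf u|^2 .$$

Device $k$ aligns its phase and uses a power scaling $p_k\le p_k^{\max}$. Its effective uplink channel is $\alpha_k=\sqrt{p_kG_k^{\rm ul}y_k}$, and its aggregation weight is $\rho_k=\alpha_k/\sum_j\alpha_j$. Apart from a constant factor, the per-round objective $H^{\rm TR}$ of [1] is

$$\sigma_{\rm d}^2\sum_k\frac{V\rho_k+\rho_k^2}{p^{\rm dl}G_k^{\rm dl}x_k}+\frac{\sigma_{\rm u}^2}{2(\sum_k\alpha_k)^2}.$$

Here $\sigma_{\rm d}^2$ and $\sigma_{\rm u}^2$ are the noise variances, and $V\ge0$ depends on the local training parameters.

Let $\gamma_k^{\rm dl}=p^{\rm dl}G_k^{\rm dl}/\sigma_{\rm d}^2$ and $\gamma_k^{\rm ul}=2p_k^{\max}G_k^{\rm ul}/\sigma_{\rm u}^2$. For given $\boldsymbol\rho$, it is optimal to scale all powers up until one constraint is tight. The objective becomes

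$$H(\mathbf w,\mathbf u,\boldsymbol\rho)=\sum_k\frac{c_k}{x_k}+\max_k\frac{d_k}{y_k},\qquad c_k=\frac{V\rho_k+\rho_k^2}{\gamma_k^{\rm dl}},\quad d_k=\frac{\rho_k^2}{\gamma_k^{\rm ul}}.\tag{1}$$

Devices with $\rho_k=0$ are omitted.

### B. Worst-Case Formulation

With suprema taken over all unit channel directions, define

$$W(\boldsymbol\rho)=\sup\min_{\mathbf w,\mathbf u}H,\qquad W^\star=\sup\min_{\mathbf w,\mathbf u,\boldsymbol\rho}H .$$

The quantity $W^\star$ is the worst case of the per-round problem in [1]. The quantity $W(\boldsymbol\rho)$ applies when the weights are prescribed, for example as the devices' shares of the training data. It splits as $W(\boldsymbol\rho)=W^{\rm dl}(\mathbf c)+W^{\rm ul}(\mathbf d)$, where

$$W^{\rm dl}(\mathbf c)=\sup_{\{\mathbf h_k\}}\min_{\mathbf w}\sum_k\frac{c_k}{x_k},\qquad W^{\rm ul}(\mathbf d)=\sup_{\{\mathbf g_k\}}\min_{\mathbf u}\max_k\frac{d_k}{y_k}.$$

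The minimization in $W^{\rm dl}$ is exactly the downlink subproblem of the algorithm in [1].

## III. Worst-Case Analysis

We use three known facts.

1. *Complex plank theorem* [6]: If $\beta_k\ge0$ and $\sum_k\beta_k=1$, then for any unit vectors $\mathbf h_k$ some unit $\mathbf w$ has $x_k\ge\beta_k$ for all $k$.
2. If one of $\mathbf h_k,\mathbf w$ is isotropic and the other is fixed, then $\Pr(x_k\ge t)=(1-t)^n$ for $t\in[0,1]$.
3. *Jensen's formula*: For $z\neq0$,

$$\frac1{2\pi}\int_0^{2\pi}\ln|z+ae^{\mathrm i\theta}|^2\,d\theta=\ln|z|^2+\ln^+\frac{|a|^2}{|z|^2}.\tag{2}$$

### A. A Guarantee for Each Device

Fix $b_1,\dots,b_K>0$. Draw $\mathbf s\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and set

$$\mathbf v=\arg\max_{\mathbf v'\in\mathbb C^N}\Big\{\sum_kb_k\ln|\mathbf h_k^{\mathsf H}\mathbf v'|^2-\|\mathbf v'-\mathbf s\|^2\Big\},\qquad \mathbf w=\frac{\mathbf v}{\|\mathbf v\|}.\tag{3}$$

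**Lemma 1.** Let $B=\sum_kb_k$. The maximizer in (3) is almost surely unique, and for every $k$,

$$\mathbb E\Big[\frac1{x_k}\Big]\le(n+2B)\ln\Big(1+\frac e{b_k}\Big)+2.$$

*Proof:* See Appendix A.

Maximizing a product of linear forms in order to avoid their zeros is the idea of [6]–[8]. We add the Gaussian shift $\mathbf s$ and show that each coefficient $\mathbf h_k^{\mathsf H}\mathbf v$ still has density at most $1/\pi$. This step uses the contact-set argument from the Alexandrov–Bakelman–Pucci estimate [14, Ch. 9].

### B. Unfavorable Channel Directions

Our lower bounds use the following two lemmas, which rest on standard net arguments [15]. For $1\le m\le K$, let

$$\Gamma(m)\triangleq\min\Big\{1,\ \frac1m+\frac{\ln(eK/m)}N\Big\}.$$

**Lemma 2.** Let $\mathbf h_1,\dots,\mathbf h_K$ be independent and isotropic, and fix $m$. With probability at least $1-e^{-3m}$, we have $\sum_{k\in\mathcal S}x_k\le40\,m\,\Gamma(m)$ for every unit $\mathbf w$ and every set $\mathcal S$ of $m$ devices.

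**Lemma 3.** In the same setting, let $R=K/n\ge3$. With probability at least $1-R^{-4n}-e^{-3K}$, every unit $\mathbf w$ satisfies

$$\frac1K\sum_k\frac1{x_k}\ge n(\ln R-\ln\ln R-19).$$

*Proof:* See Appendix B for both lemmas.

### C. Prescribed Aggregation Weights

For positive $\mathbf c$, define

$$\mathcal E(\mathbf c)\triangleq\min\Big\{\sum_kc_k\ln\Big(1+\frac1{b_k}\Big):\ b_k>0,\ \sum_kb_k=n\Big\}.\tag{4}$$

This problem is convex. Its solution satisfies $c_k=\lambda b_k(1+b_k)$, with $\lambda>0$ determined by $\sum_kb_k=n$. When $\sum_kc_k=1$, also define

$$\Lambda(\mathbf c)\triangleq\sum_kc_k\ln\Big(1+\frac1{nc_k}\Big).$$

If all $c_k\le1/n$, then $\Lambda$ is within $\ln2$ of the Shannon entropy of $\mathbf c$ minus $\ln n$. For $c_k=1/K$, we have $\mathcal E=\Lambda=\ln(1+K/n)$.

**Proposition 1.** If $\sum_kc_k=1$ and $\Lambda=\Lambda(\mathbf c)\ge1$, then

$$n(\Lambda-3\ln\Lambda-26)\le W^{\rm dl}(\mathbf c)\le n(\Lambda+\ln\Lambda+7).\tag{5}$$

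Moreover, for every positive $\mathbf c$,

$$\tfrac1{100}\,n\,\mathcal E(\mathbf c)\le W^{\rm dl}(\mathbf c)\le11\,n\,\mathcal E(\mathbf c).\tag{6}$$

*Proof:* See Appendix C.

**Remark 1.** By (5), $W^{\rm dl}=(1+o(1))\,n\Lambda$ as $\Lambda\to\infty$, uniformly in $N$. For equal coefficients, Lemma 3 shows that isotropic directions attain this leading term. To first order, no correlation or clustering of the channel directions is worse than Rayleigh fading.

**Remark 2.** The improvement over the dimension-free bounds needs complex beamformers. For $K$ equally spaced lines in $\mathbb R^2$, the identity $\sum_{k=1}^K\sin^{-2}(\theta+\pi k/K)=K^2\sin^{-2}(K\theta)$ shows that every real beamformer has mean inverse gain at least $K$. Hence the real inequality of [9] has no such refinement.

**Proposition 2.** For every positive $\mathbf d$, we have $\frac14\sum_kd_k\le W^{\rm ul}(\mathbf d)\le\sum_kd_k$. Consequently, for all path losses and prescribed weights,

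$$\frac1{100}\le\frac{W(\boldsymbol\rho)}{n\,\mathcal E(\mathbf c)+\sum_kd_k}\le11.$$

*Proof:* See Appendix D.

Substituting equal coefficients gives the following special case.

**Corollary 1.** Let $\gamma_k^{\rm dl}=N\,\mathrm{SNR}_{\rm dl}$, $\gamma_k^{\rm ul}=N\,\mathrm{SNR}_{\rm ul}$, and $\rho_k=1/K$ for all $k$. Then

$$W(\boldsymbol\rho)\asymp\frac{(V+1/K)\ln(1+K/N)}{\mathrm{SNR}_{\rm dl}}+\frac1{KN\,\mathrm{SNR}_{\rm ul}}.\tag{7}$$

The two links therefore benefit differently from antennas. The uplink term falls as $1/N$ throughout. The downlink term falls only logarithmically until $N$ is comparable to $K$, and as $1/N$ afterwards.

### D. Optimized Aggregation Weights

**Proposition 3.** Let $\gamma_k^{\rm dl}=\gamma^{\rm dl}$ and $\gamma_k^{\rm ul}=\gamma^{\rm ul}$ for all $k$. Then

$$W^\star\asymp\min_{1\le m\le K}\frac1{\Gamma(m)}\Big(\frac{V+1/m}{\gamma^{\rm dl}}+\frac1{m^2\gamma^{\rm ul}}\Big).\tag{8}$$

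*Proof:* See Appendix E.

**Remark 3.** Here $m$ is, up to a constant factor, the number of devices retained. For $K\ge N$, the choice $m=K$ shows that dropping a constant fraction of the devices removes the logarithm in (7). If $V\ge1/4$, as holds under the step-size condition of [1, Cor. 1], and $\gamma^{\rm ul}\asymp\gamma^{\rm dl}$, then $m=1$ is already optimal up to a constant. The objective alone thus gives little incentive to use all the data, which is a reason to prescribe the weights.

## IV. Beamforming Design

### A. A Polynomial-Time Algorithm

The beamformer (3) requires a global maximization. For computation, we instead fix a positive probability vector $\mathbf q$ with smallest entry $q_{\min}$ and apply local search to

$$\Phi(\mathbf w)=\sum_kq_k\ln x_k .$$

Let $\eta=q_{\min}/51$ and $\delta=\eta\sqrt{q_{\min}}/8$. Choose an odd prime $p$ with $n<p\le2n+1$, and let $\omega=e^{2\pi\mathrm i/p}$.

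1. Draw isotropic vectors $\mathbf w$ until $\min_kx_k\ge1/(2nK)$.
2. Take an orthonormal basis $\mathbf e_1,\dots,\mathbf e_n$ of $\mathbf w^\perp$. The *test directions* are the nonzero projections of the $\mathbf h_k$ onto $\mathbf w^\perp$, together with the chirps $\mathbf v_{\alpha\beta}=\sum_{j=1}^n\omega^{\alpha j+\beta j^2}\mathbf e_j$ for $\alpha,\beta\in\mathbb Z_p$.
3. For each test direction $\mathbf v$, evaluate $\Phi$ on a $\delta$-net of the unit sphere of $\mathrm{span}(\mathbf w,\mathbf v)$. If some point increases $\Phi$ by more than $\eta$, move there and return to Step 2. Otherwise, output $\mathbf w$.

**Proposition 4.** The algorithm uses an expected number of real operations polynomial in $N$ and $1/q_{\min}$. For all channel directions, its output satisfies $x_k\ge q_k/4$ for every $k$, and

$$\sum_k\frac{q_k}{x_k}\le n\Big[\ln\Big(1+\frac1{nq_{\min}}\Big)+8\Big].\tag{9}$$

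*Proof:* See Appendix F.

With $q_k=1/K$, the mean inverse gain is at most $n[\ln(1+K/n)+8]$. By Lemma 3, this is within a factor $1+o(1)$ of the global optimum for isotropic directions, with probability tending to one as $K/N\to\infty$.

For unequal coefficients with $\sum_kc_k=1$, take $q_k=(1-\epsilon)c_k+\epsilon/K$ with $0<\epsilon<1$. Then

$$\sum_k\frac{c_k}{x_k}\le\frac n{1-\epsilon}\Big[\ln\Big(1+\frac Kn\Big)+\ln\frac1\epsilon+8\Big].$$

Let $\Delta=K\max_kc_k$, so that $\Lambda\ge\ln(K/(n\Delta))$. As $K/n\to\infty$, the choice $\epsilon=1/\ln(K/n)$ attains the leading term of (5) whenever $\ln\Delta=o(\ln(K/n))$.

For the uplink, run the algorithm on the $\mathbf g_k$ with $q_k=d_k/(2\sum_jd_j)+1/(2K)$. This gives $\max_kd_k/y_k\le8\sum_kd_k$, which is the order in Proposition 2.

### B. Comparison with Max-Min Fair Beamforming

The separate-link baseline in [1] maximizes the smallest downlink gain. This can place most devices close to that smallest gain.

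**Proposition 5.** For every $N\ge2$ and $K\ge32$, there are unit channels for which every maximizer of $\min_kx_k$ has mean inverse gain at least $\lfloor K/2\rfloor/128$, while some beamformer has mean inverse gain at most $\ln(1+K)+8$.

*Proof:* See Appendix G.

## V. Conclusion

We determined how much the channel geometry can cost in the round-trip beamforming objective of analog FL. With prescribed weights, the downlink cost is governed by an entropy of its coefficients, and the uplink cost by the sum of its coefficients. For equal coefficients, Rayleigh fading is asymptotically the worst downlink geometry, and local search attains the worst-case bound.

These results concern the design objective of [1], and we do not claim that this objective is a tight measure of the training error. Three cases remain open: attaining (6) in polynomial time for arbitrarily uneven coefficients, extending (8) to unequal path losses, and treating the receive-only scheme of [1].

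## Appendix A: Proof of Lemma 1

Let $\phi(\mathbf v)=\sum_kb_k\ln|\mathbf h_k^{\mathsf H}\mathbf v|^2$. The exponential of the objective in (3) is continuous, is not identically zero, and vanishes at infinity. Hence a maximizer exists and is nonzero. For any maximizer $\mathbf v$, the vector $2\mathbf v$ is a subgradient of the finite convex function

$$\mathbf s\mapsto\max_{\mathbf v'}\{\phi(\mathbf v')-\|\mathbf v'\|^2+2\,\mathrm{Re}\,\mathbf s^{\mathsf H}\mathbf v'\}.$$

This function is differentiable almost everywhere, so $\mathbf v$ is almost surely unique and is measurable in $\mathbf s$.

Fix $k$. Write $\mathbf s=\zeta\mathbf h_k+\mathbf s_\perp$ and $\mathbf v=z\mathbf h_k+\mathbf v_\perp$, with $\mathbf s_\perp,\mathbf v_\perp$ orthogonal to $\mathbf h_k$. Then $\zeta\sim\mathcal{CN}(0,1)$ is independent of $\mathbf s_\perp$, and $\mathbb E\|\mathbf s_\perp\|^2=n$.

*1) Distance from the null.* Average the objective over the circle $\mathbf v+\sqrt{b_k}e^{\mathrm i\theta}\mathbf h_k$. The quadratic penalty increases by $b_k$. By (2), no logarithmic term decreases, and the $k$th increases by $b_k\ln^+(b_k/|z|^2)$. Maximality gives

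$$|z|^2\ge b_k/e.\tag{10}$$

*2) An area inequality.* By Fubini's theorem, for almost every $\mathbf s_\perp$ the maximizer is unique for almost every $\zeta$. Fix such an $\mathbf s_\perp$ and regard $z$ as a function of $\zeta$. We claim that for every Borel set $A\subseteq\mathbb C$,

$$\mathrm{area}\{\zeta:z(\zeta)\in A\}\le\mathrm{area}(A).\tag{11}$$

The point $z(\zeta)$ is the unique maximizer of $\psi(z)-|z-\zeta|^2$, where

$$\psi(z)=\max_{\mathbf v_\perp}\{\phi(z\mathbf h_k+\mathbf v_\perp)-\|\mathbf v_\perp-\mathbf s_\perp\|^2\}.$$

The function $e^\psi$ is continuous, because the exponential of the expression in braces is continuous and vanishes as $\|\mathbf v_\perp\|\to\infty$, locally uniformly in $z$. That expression has the sub-mean-value property in $z$ for each $\mathbf v_\perp$, and so does its maximum. Thus $\psi$ is subharmonic. Also, $\psi\not\equiv-\infty$ and $\psi(z)\le B\ln(1+|z|^2)+\mathrm{const}$.

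Let $\psi_\epsilon$ be the radial mollifications of $\psi$. They are smooth and subharmonic, grow at most logarithmically, and decrease to $\psi$ as $\epsilon\downarrow0$. Identify $\mathbb C$ with $\mathbb R^2$ and set $F_\epsilon(z)=z-\frac12\nabla\psi_\epsilon(z)$. A maximizer $z_\epsilon$ of $\psi_\epsilon(z)-|z-\zeta|^2$ satisfies

$$F_\epsilon(z_\epsilon)=\zeta,\qquad DF_\epsilon(z_\epsilon)\succeq0 .$$

The symmetric $2\times2$ matrix $DF_\epsilon$ has trace at most $2$ by subharmonicity. Its determinant therefore lies in $[0,1]$ wherever it is positive semidefinite. For open $A$, the area formula shows that $E_\epsilon=F_\epsilon(A\cap\{DF_\epsilon\succeq0\})$ has area at most $\mathrm{area}(A)$.

For $\epsilon<\epsilon_0$, monotonicity gives

$$\psi_{\epsilon_0}(z_\epsilon)-|z_\epsilon-\zeta|^2\ge\psi_\epsilon(z_\epsilon)-|z_\epsilon-\zeta|^2\ge\max_z\{\psi(z)-|z-\zeta|^2\}.$$

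Hence the $z_\epsilon$ are bounded. Letting $\epsilon\to0$ and then $\epsilon_0\to0$ shows that every limit point equals $z(\zeta)$. So $z(\zeta)\in A$ implies $\zeta\in E_\epsilon$ for all small $\epsilon$. Fatou's lemma proves (11) for open sets, and outer regularity extends it to Borel sets.

*3) Inverse moments.* The density of $\zeta$ is at most $1/\pi$. By (10) and (11), the conditional density of $|z|^2$ is at most $1$ and vanishes below $b_k/e$. Therefore

$$\mathbb E\big[|z|^{-2}\,\big|\,\mathbf s_\perp\big]\le\int_{b_k/e}^{1+b_k/e}\frac{dt}t=\ln\Big(1+\frac e{b_k}\Big).\tag{12}$$

Since $|\zeta|e^{-|\zeta|^2}/\pi\le1/(2\pi)$, inequality (11) also gives

$$\mathbb E\Big[\frac{|\zeta|}{|z|}\,\Big|\,\mathbf s_\perp\Big]\le\mathbb E|\zeta|+\frac1{2\pi}\int_{|z|\le1}\Big(\frac1{|z|}-1\Big)d^2z\le\frac32.\tag{13}$$

*4) Normalization.* Differentiating the objective along $t\mathbf v$ at $t=1$ yields

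$$2\|\mathbf v\|^2=2B+2\,\mathrm{Re}\,\mathbf s^{\mathsf H}\mathbf v\le2B+\|\mathbf v_\perp\|^2+\|\mathbf s_\perp\|^2+2|z||\zeta|.$$

Substituting $\|\mathbf v_\perp\|^2=\|\mathbf v\|^2-|z|^2$, we obtain

$$\frac1{x_k}=\frac{\|\mathbf v\|^2}{|z|^2}\le\frac{\|\mathbf s_\perp\|^2+2B}{|z|^2}+\frac{2|\zeta|}{|z|}-1 .$$

Apply (12) and (13), and average over $\mathbf s_\perp$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

The unit sphere of $\mathbb C^N$ has an $\epsilon$-net with at most $(1+2/\epsilon)^{2N}$ points [15].

*Lemma 2.* For fixed $\mathbf w$, we have $\mathbb Ex_k^j=j!\,n!/(n+j)!\le j!/N^j$, so $\mathbb Ee^{Nx_k/2}\le2$. Let $\ell=\ln(eK/m)\ge1$. For fixed $\mathcal S$, Markov's inequality gives

$$\Pr\Big(N\sum_{k\in\mathcal S}x_k\ge10(N+m\ell)\Big)\le2^me^{-5N-5m\ell}.$$

There are at most $e^{m\ell}$ sets $\mathcal S$, and a $\frac12$-net needs at most $25^N$ points. The total failure probability is thus at most $e^{-3m}$. An operator norm is at most twice its maximum over a $\frac12$-net, so $\sum_{\mathcal S}x_k\le40(1+m\ell/N)$ for all $\mathbf w$. Combine this with the trivial bound $\sum_{\mathcal S}x_k\le m$. ∎

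*Lemma 3.* Let $T=K/\ln R$ and $f(z)=\min\{|z|^{-2},T\}$. Fix $\mathbf w$ and put $f_k=f(\mathbf h_k^{\mathsf H}\mathbf w)$. For $s>0$,

$$\frac n{n+s}\le\Pr(1/x_k>s)\le\frac ns .$$

Integrating gives $\mathbb Ef_k\ge n\ln(1+T/n)\ge n(\ln R-\ln\ln R)$ and $\mathbb Ef_k^2\le2nT$. The Chernoff bound, with $e^{-a}\le1-a+a^2/2$ for $a\ge0$, then yields

$$\Pr\Big(\frac1K\sum_kf_k\le\mathbb Ef_1-8n\Big)\le\exp\Big(-\frac{K(8n)^2}{2\,\mathbb Ef_1^2}\Big)\le R^{-16n}.$$

An $R^{-2}$-net needs at most $R^{6N}\le R^{12n}$ points. The union bound over it is at most $R^{-4n}$.

Since $K\ge N$, Lemma 2 with $m=K$ gives $\frac1K\sum_k|\mathbf h_k^{\mathsf H}\mathbf a|\le\sqrt{80/N}\,\|\mathbf a\|$ for all $\mathbf a$, except with probability $e^{-3K}$. The function $f$ is $2T^{3/2}$-Lipschitz, and $T\le nR$. Replacing $\mathbf w$ by its nearest net point therefore changes $\frac1K\sum_kf_k$ by at most

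$$2(nR)^{3/2}\sqrt{80/N}\,R^{-2}\le11n .$$

The lemma follows from $1/x_k\ge f_k$. ∎

## Appendix C: Proof of Proposition 1

*1) Upper bounds.* Apply Lemma 1 with $b_k=nc_k/\Lambda$. Since $\ln(1+e/b_k)\le1+\ln\Lambda+\ln(1+1/(nc_k))$,

$$W^{\rm dl}(\mathbf c)\le n\Big(1+\frac2\Lambda\Big)(\Lambda+1+\ln\Lambda)+2\le n(\Lambda+\ln\Lambda+7).$$

For (6), apply Lemma 1 with $e$ times the minimizer of (4). This gives $W^{\rm dl}\le(1+2e)n\mathcal E+2\sum_kc_k$. Also, $\mathcal E\ge\ln(1+1/n)\sum_kc_k\ge\sum_kc_k/(2n)$. Hence $W^{\rm dl}\le(5+2e)n\mathcal E\le11n\mathcal E$.

*2) Lower bound in (5).* Let $\epsilon=1/\Lambda$, and note that $\ln\ln R\le\epsilon\ln R+\ln\Lambda$. By Lemma 3, for every $m\ge1$ there are $m$ directions whose mean inverse gain, for every $\mathbf w$, is at least

$$n\big[(1-\epsilon)\ln(m/n)-\ln\Lambda-19\big].\tag{14}$$

For $m<3n$ this is trivial, because (14) is negative.

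For each integer $j\ge0$, let group $j$ consist of the devices with $j\epsilon\le\ln\frac1{nc_k}<(j+1)\epsilon$. Denote its size by $m_j$ and the sum of its coefficients by $C_j$. Give each nonempty group the directions in (14), and give the remaining devices arbitrary directions. In group $j$, we have $c_k\ge e^{-\epsilon}C_j/m_j$ and $m_j/n\ge C_je^{j\epsilon}$. Therefore

$$W^{\rm dl}(\mathbf c)\ge e^{-\epsilon}n\sum_jC_j\big[(1-\epsilon)(j\epsilon+\ln C_j)-\ln\Lambda-19\big].\tag{15}$$

From $\ln^+a\le\ln(1+a)\le\ln^+a+\ln2$, we get $\Lambda-2\le\sum_jC_jj\epsilon\le\Lambda$. Let $\pi_j=\epsilon^2e^{-j\epsilon^2}$, so that $\sum_j\pi_j\le2$. Since $C_j\ln(\pi_j/C_j)\le\pi_j$,

$$\sum_jC_j\ln\frac1{C_j}\le\sum_jC_j(2\ln\Lambda+j\epsilon^2)+2\le2\ln\Lambda+3 .$$

The sum in (15) is thus at least $\Lambda-3\ln\Lambda-25$. Finally, $e^{-\epsilon}a\ge a-1$ for all $a\le\Lambda$, which proves (5).

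*3) Lower bound in (6).* Let $\mathbf b$ solve (4), with $c_k=\lambda b_k(1+b_k)$, and put $\Lambda'=\Lambda(\mathbf b/n)$. Since $b^2\ln(1+1/b)\le b$,

$$n\mathcal E(\mathbf c)\le\lambda n^2(\Lambda'+1).\tag{16}$$

Suppose first that $\Lambda'>49$. As $c_k\ge\lambda n\,(b_k/n)$, bound (5) gives

$$W^{\rm dl}(\mathbf c)\ge\lambda n^2(\Lambda'-3\ln\Lambda'-26)\ge\lambda n^2(\Lambda'+1)/100 .$$

Now suppose that $\Lambda'\le49$. Put each device with $b_k\ge1$ in its own cluster. Pack the others greedily into clusters whose $b$-totals lie in $[1,2)$, leaving at most one cluster with total below $1$. There are at most $n+1=N$ clusters. If cluster $j$ has $b$-total $B_j$ and $c$-total $C_j'$, then $C_j'\ge\lambda B_j^2/2$ in every case. Give its devices the $j$th coordinate vector as their direction. By the Cauchy–Schwarz inequality,

$$\sum_k\frac{c_k}{x_k}=\sum_j\frac{C_j'}{|w_j|^2}\ge\Big(\sum_j\sqrt{C_j'}\Big)^2\ge\frac{\lambda n^2}2\ge\frac{\lambda n^2(\Lambda'+1)}{100}.$$

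In both cases, (16) completes the proof. ∎

## Appendix D: Proof of Proposition 2

The upper bound is the complex plank theorem with $\beta_k=d_k/\sum_jd_j$.

For the lower bound, place all channels in a two-dimensional subspace. We may take $\mathbf u$ in that subspace, since projecting and normalizing cannot decrease any gain. On unit vectors of $\mathbb C^2$ modulo phase, use the metric

$$\mathrm{dist}(\mathbf u,\mathbf a)=\sqrt{1-|\mathbf a^{\mathsf H}\mathbf u|^2}.$$

An open ball of radius $r\le1$ has normalized measure $r^2$. If $\mathbf a_k$ is the unit vector orthogonal to $\mathbf g_k$, which we call its *null*, then $y_k=\mathrm{dist}(\mathbf u,\mathbf a_k)^2$.

Fix $A>4$, let $r_k^2=Ad_k/\sum_jd_j$, and order the devices so that $r_1\ge r_2\ge\cdots$. We claim that open balls with these radii can cover the space. This is clear if $r_1>1$. Otherwise, choose each center $\mathbf a_k$ outside the earlier balls for as long as possible. If all $K$ centers could be chosen in this way, the balls of radii $r_k/2$ would be disjoint and have total measure $A/4>1$. So the process ends with a covering, and any remaining centers may be arbitrary.

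Every $\mathbf u$ then has $y_k<r_k^2$ for some $k$, so $\max_kd_k/y_k\ge\sum_jd_j/A$. Let $A\downarrow4$. The bound on $W(\boldsymbol\rho)$ follows by adding (6). ∎

## Appendix E: Proof of Proposition 3

*Upper bound.* If $m'$ devices have $x_k,y_k\ge t$, then equal weights on these devices give

$$H\le\frac1t\Big(\frac{V+1/m'}{\gamma^{\rm dl}}+\frac1{m'^2\gamma^{\rm ul}}\Big).$$

Fix $m$. The complex plank theorem provides $m'=m$ and $t=1/m$.

Alternatively, let $\ell=\ln(eK/m)$ and $t=1-e^{-\ell/(2n)}\ge\frac13\min\{1,\ell/N\}$. For independent isotropic $\mathbf w$ and $\mathbf u$, the expected number of devices with $x_k,y_k\ge t$ is $K(1-t)^{2n}=m/e$. Some pair therefore has $m'\ge m/e$.

One of the two choices has $t\ge\Gamma(m)/6$, which proves the upper bound.

*Lower bound.* Since $\sum_{m\ge1}e^{-3m}<1$, some directions $\mathbf h_k$ satisfy Lemma 2 for all $m$ at once. Set $\mathbf g_k=\mathbf h_k$. Given any $(\mathbf w,\mathbf u,\boldsymbol\rho)$, order the devices so that $x_1\ge\dots\ge x_K$. Let $m$ be the least index with $\sum_{k\le m}\rho_k\ge\frac12$.

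Then $\sum_{k\ge m}\rho_k\ge\frac12$, and $x_k\le40\Gamma(m)$ for all $k\ge m$. This gives the first inequality below. The other two follow from the Cauchy–Schwarz inequality and Lemma 2 on $\{1,\dots,m\}$:

$$\sum_k\frac{\rho_k}{x_k}\ge\frac1{80\Gamma(m)},\qquad\sum_k\frac{\rho_k^2}{x_k}\ge\frac{1/4}{\sum_{k\le m}x_k}\ge\frac1{160\,m\Gamma(m)},$$

$$\max_k\frac{\rho_k^2}{y_k}\ge\frac{1/4}{(\sum_{k\le m}\sqrt{y_k})^2}\ge\frac1{160\,m^2\Gamma(m)}.$$

Substituting these into (1) proves (8). ∎

## Appendix F: Proof of Proposition 4

*1) Running time.* Each draw in Step 1 succeeds with probability at least $\frac12$, by a union bound. Initially $\Phi\ge-\ln(2nK)$, and always $\Phi\le0$. There are thus at most $\ln(2nK)/\eta$ moves. Each iteration examines at most $K+p^2$ nets of size $O(\delta^{-3})$.

*2) A consequence of local optimality.* Let $\mathbf v\perp\mathbf w$, and suppose that no unit vector in $\mathrm{span}(\mathbf w,\mathbf v)$ increases $\Phi$ by more than $2\eta$. Averaging $\Phi$ over $(\mathbf w+e^{\mathrm i\theta}\mathbf v)/\sqrt{1+\|\mathbf v\|^2}$ and using (2) gives

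$$\sum_kq_k\ln^+\frac{|\mathbf h_k^{\mathsf H}\mathbf v|^2}{x_k}\le\ln(1+\|\mathbf v\|^2)+2\eta.\tag{17}$$

Let $r_k=1/x_k-1$. Suppose (17) holds for the vector $\mathbf v$ along the projection of $\mathbf h_k$ onto $\mathbf w^\perp$ with $\|\mathbf v\|^2=q_k$. Then $q_k\ln^+(q_kr_k)\le q_k+2\eta$, and so

$$r_k\le3/q_k,\qquad x_k\ge q_k/4.\tag{18}$$

If the projection is zero, (18) is trivial.

*3) The output satisfies (17).* Consider a plane examined in the last iteration, with orthogonal projection $\Pi$, and let $\mathbf w^*$ maximize $\Phi$ on its unit sphere. Every $\Pi\mathbf h_k$ is nonzero because $\Phi(\mathbf w)>-\infty$. Applying (18) inside the plane, to the normalized vectors $\Pi\mathbf h_k$, gives

$$|\mathbf h_k^{\mathsf H}\mathbf w^*|\ge\tfrac12\sqrt{q_k}\,\|\Pi\mathbf h_k\|.$$

The net point $\mathbf w'$ nearest to $\mathbf w^*$ therefore has $|\mathbf h_k^{\mathsf H}\mathbf w'|\ge(1-\eta/4)|\mathbf h_k^{\mathsf H}\mathbf w^*|$ for all $k$. Hence $\Phi(\mathbf w^*)\le\Phi(\mathbf w')+\eta\le\Phi(\mathbf w)+2\eta$. So (17) holds at the output for every multiple of every test direction, and (18) holds for all $k$.

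*4) Inverse gains.* Choose $(\alpha,\beta)$ uniformly from $\mathbb Z_p^2$, and let $a_k=|\mathbf h_k^{\mathsf H}\mathbf v_{\alpha\beta}|^2/x_k$. Modulo an odd prime, the sum and the sum of squares of two residues determine them up to order. Expanding the moments therefore gives $\mathbb Ea_k=r_k$ and $\mathbb Ea_k^2\le2r_k^2$. For any $T>0$, the inequality $\min\{a,T\}\ge a-a^2/(4T)$ yields

$$\mathbb E\min\{a_k,T\}\ge r_k-\frac{r_k^2}{2T}.\tag{19}$$

Since $\|\mathbf v_{\alpha\beta}\|^2=n$, inequality (17) reads

$$\sum_kq_k\ln^+(ta_k)\le\ln(1+nt)+2\eta\qquad\text{for all }t>0.\tag{20}$$

For $\nu\in\{1,2\}$, we have $\nu^2\int_{1/T}^\infty\ln^+(ta)\,t^{-\nu-1}dt\ge\min\{a,T\}^\nu$, with equality when $a\le T$. Also,

$$\int_{1/T}^\infty\frac{\ln(1+nt)}{t^2}dt=T\ln\Big(1+\frac nT\Big)+n\ln\Big(1+\frac Tn\Big).$$

Integrating (20), and using $\ln(1+nt)\le nt$ when $\nu=2$, gives

$$\sum_kq_k\min\{a_k,T\}\le n+n\ln(1+T/n)+2\eta T,\tag{21}$$

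$$\sum_kq_k\min\{a_k,T\}^2\le4nT+4\eta T^2.\tag{22}$$

Let $Y=3/q_{\min}$, so that $r_k\le Y$ and $17\eta Y=1$. By (19), $\mathbb E\min\{a_k,Y\}\ge r_k/2$. Jensen's inequality and (22) with $T=Y$ then give $\sum_kq_kr_k^2\le16nY+16\eta Y^2$. Now (19) and (21) with $T=8Y$ give

$$\sum_kq_kr_k\le2n+n\ln(1+8Y/n)+17\eta Y .$$

Thus $\sum_kq_k/x_k\le2n+2+n\ln(1+24/(nq_{\min}))$. This implies (9), since $4+\ln24<8$. ∎

## Appendix G: Proof of Proposition 5

We use the two-dimensional geometry of Appendix D. Let $m=\lfloor K/2\rfloor$ and $r=2/\sqrt m\le\frac12$. Fix $\mathbf a_0$ and $\mathbf a_1$ at distance $2r$. Extend $\{\mathbf a_1\}$ to a maximal subset of $\{\mathbf a:\mathrm{dist}(\mathbf a,\mathbf a_0)\ge2r\}$ with pairwise distances at least $r$. The balls of radius $r/2$ around its points are disjoint, so it has at most $m$ points. Use these points as nulls, and give each of the remaining devices, at least $K/2$ in number, the null $\mathbf a_1$.

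The beamformer $\mathbf a_0$ is at distance at least $2r$ from every null. A max-min fair beamformer lies in the two-dimensional subspace and must have the same property. By maximality of the chosen set, it lies within $2r$ of $\mathbf a_0$, and hence within $4r$ of $\mathbf a_1$. Its mean inverse gain is therefore at least $\frac12(4r)^{-2}=m/128$.

Proposition 4, applied in this subspace with $n=1$ and $q_k=1/K$, gives a beamformer with mean inverse gain at most $\ln(1+K)+8$. ∎
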